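# Choosing the split in design-free estimation of variance matrices: a short proof and its limits

Claude

*Autonomous unpublished manuscript*

**Summary.** Abadir, Distaso, and Žikeš (2014) estimate the eigenvalues of a variance matrix from $n-m$ observations, along eigenvectors computed from the other $m$. Their main result recommends $\sqrt n\ll m\ll n$ for a single split, and $m$ proportional to $n$ for the average over all splits. We derive both rules from an elementary matrix inequality, which replaces their expansion of the sample eigenvectors. As in the original, the dimension is fixed, the variance matrix is not scalar, and the fourth moments are finite and nondegenerate. Both rules attain the best rate. They attain the best constant when the eigenvalues are distinct, and the single-split rule does so under Frobenius loss for any multiplicities. Mean squared errors for a single split require either sixth moments or taking the expectation in the limit law. Three counterexamples show that the unqualified statements are false. Under uniform sixth-moment, eigengap and nondegeneracy conditions, the mean-square rates extend to dimensions $o(\sqrt n)$.

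**Keywords:** Variance matrices, sample splitting, repeated eigenvalues, Rayleigh quotients, U-statistics.

## 1 Introduction

An estimator that divides its sample in two is incomplete until one says where the division should fall. The design-free estimator of Abadir, Distaso, and Žikeš (2014), henceforth ADZ, takes eigenvectors from $m$ of the $n$ observations and measures the variances along them on the rest. The main result of ADZ, their Propositions 3 and 4, concerns the choice of $m$ in a fixed dimension $k$. It prescribes $m/\sqrt n\to\infty$ and $m/n\to0$ for one split, and $m/n\to\gamma\in(0,1)$ for the average over all splits. Their Proposition 5 is an extension to growing $k$.

One line of work on such questions is the limit theory of principal components, due to Anderson (1963) and Davis (1977); see Eaton and Tyler (1991) for a simpler treatment of the eigenvalues. ADZ's derivation, the only one of their result that we know, belongs here. It imports a blockwise expansion of the eigenvectors, multiplies it out into eight terms, and adds a combinatorial variance calculation for the average.

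A second line lets $k$ grow in proportion to $n$. Lam (2016) proves the efficiency of a closely related estimator in that regime. Lamrani, Bongiorno, and Potters (2025) and Lamrani, Collins, and Bouchaud (2025) compute its Frobenius risk under rotationally invariant noise. These results do not cover the rules above.

A third line uses deterministic inequalities, and it is the closest to ours in method. Yu, Wang, and Samworth (2015) bound the residuals of sample eigenvectors through the Hoffman–Wielandt inequality. Reiß and Wahl (2020, Proposition 2.2 and Lemma 2.6) bound the excess risk of principal components by a squared sampling error. The quadratic accuracy of Rayleigh quotients is much older; see Kato (1949).

In this paper, we apply the third approach to ADZ's problem. The eigenvalue error is exactly a sum of two terms, and one inequality gives the orders that ADZ obtain from their expansion. The central limit theorem is needed only for lower bounds and constants.

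The original statement needs some care, because ADZ do not define asymptotic optimality. If it means that no other $m$ has a smaller limiting risk, their two propositions are false as printed. They can fail with repeated eigenvalues, and the first can fail in mean square with only four moments. We prove them for rates and for constants under the conditions listed in the Summary, and we give counterexamples to the unqualified versions.

Section 2 states the results, with Propositions 3–5 numbered as in ADZ. Section 3 presents the counterexamples, and Section 4 concludes. All proofs are in the Appendix.

## 2 The choice of the split

We first fix the notation and isolate the two sources of error. We then treat the single split, the average, and growing $k$, in that order.

### 2.1 The setup and the idea of the proof

Let $x_1,\dots,x_n$ be i.i.d. copies of a $k$-vector $x$. Put $y:=x-\mathrm Ex$ and $\Sigma:=\operatorname{var}(x)=P\Lambda P'$, where $P=(p_1,\dots,p_k)$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Eigenvalues are always in decreasing order, and eigenvectors are selected by a fixed measurable rule that depends only on the matrix.

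A *group* $I$ is a maximal set of indices with equal $\lambda_i$, and $\Pi_I:=\sum_{i\in I}p_ip_i'$. The smallest nonzero $|\lambda_i-\lambda_j|$ is $g$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\operatorname{dg}$ for the diagonal part. The letters $c,C$ denote positive constants.

**Assumption 1.** *The law of $x$ is fixed, $\mathrm E\|x\|^4<\infty$, $\Sigma$ is positive definite and not scalar, and $\operatorname{var}(\operatorname{vech}(yy'))$ is positive definite.*

These are ADZ's conditions. The last appears at the start of their proof of Proposition 3.

Put $h:=n-m$. Let $\widehat\Sigma,\widehat\Sigma_1,\widehat\Sigma_2$ be the sample variance matrices of all $n$, the first $m$, and the last $h$ observations. Each is centred at its own sample mean and divided by its own sample size. Their errors are $D,D_1,D_2$, so that $D=\widehat\Sigma-\Sigma$, and so on. Write $\widehat\Sigma=\widehat P\widehat\Lambda\widehat P'$, and let $U$ hold the eigenvectors of $\widehat\Sigma_1$. The two estimators are

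$$\widetilde\Sigma:=\widehat P\widetilde\Lambda\widehat P'\quad\text{with}\quad\widetilde\Lambda:=\operatorname{dg}(U'\widehat\Sigma_2U),\qquad\text{and}\qquad\overline\Sigma:=\widehat P\,\overline\Lambda\widehat P',\tag{1}$$

where $\overline\Lambda$ is the average of $\widetilde\Lambda$ over all $\binom nm$ splits. ADZ denote $\overline\Sigma$ by $\widetilde\Sigma_{m,q}$.

The four criteria have the form $\mathrm R=\mathrm Ef(\text{error})$ with $l\in\{1,2\}$. The loss is $f(A)=\|\operatorname{vec}A\|_l^l$ for $\mathrm R_l$, and $f(A)=\|\operatorname{vech}A\|_l^l$ for $\mathrm R_{l,\mathrm S}$. Each loss is convex and even, and for fixed $k$ it lies between two positive multiples of $\|A\|^l$.

We consider only sequences with $m\to\infty$ and $h\to\infty$. Such a sequence $m$ is *optimal* if $\limsup \mathrm R(m)/\mathrm R(m')\le1$ for every other one $m'$. It is *rate-optimal* if this limit superior is always finite.

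The proof starts from the identity

$$\widetilde\Lambda-\Lambda=N+B,\qquad N:=\operatorname{dg}(U'D_2U),\qquad B:=\operatorname{dg}(U'\Sigma U)-\Lambda.\tag{2}$$

The term $N$ is noise from the second subsample, and $\|N\|\le\|D_2\|$. The term $B$ depends only on the first subsample. We will see that it has the size of the *square* of the error in the eigenvectors.

### 2.2 Properties of the single-split and averaged estimators

The first result involves no probability.

**Proposition 1** *Let $U=(u_1,\dots,u_k)$ hold the ordered orthonormal eigenvectors of any symmetric matrix $A$. Put $r:=\|U\Lambda U'-\Sigma\|$ and $B:=\operatorname{dg}(U'\Sigma U)-\Lambda=\operatorname{diag}(b_1,\dots,b_k)$. If $\Sigma$ is not scalar, then*

$$\|B\|\le r\le2\|A-\Sigma\|,\qquad\sum_i|b_i|\le r^2/g,\qquad-\operatorname{tr}(\Lambda B)=r^2/2.\tag{3}$$

*Moreover, for every group $I$ and every diagonal matrix $G$,*

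$$\Big\|\sum_{i\in I}u_iu_i'-\Pi_I\Big\|\le\sqrt2\,r/g,\qquad\|A\Sigma-\Sigma A\|\le2\|A\|_{\rm op}\|UGU'-\Sigma\|.\tag{4}$$

The bound $r\le2\|A-\Sigma\|$ and the first part of (4) are essentially those of Yu, Wang, and Samworth (2015). From now on, $r$ and $B$ refer to $A=\widehat\Sigma_1$, and $B_n$ is the matrix $B$ for $A=\widehat\Sigma$.

**Proposition 2** *Under Assumption 1, for large $n$,*

$$\mathrm E\|N\|^2\le C/h,\qquad c/m\le\mathrm E\|B\|\le C/m,\qquad\mathrm E\|B\|^2=o(1/m),$$

*and each criterion satisfies $cn^{-l/2}\le\mathrm R(\overline\Sigma)\le\mathrm R(\widetilde\Sigma)\le C(1/m+1/h)^{l/2}$.*

The first two upper bounds are the orders in ADZ's expansion (21), and they already explain the single-split rule. The noise is smallest when $h/n\to1$, and $B$ is negligible beside it when $m/\sqrt n\to\infty$.

**Proposition 3** *Under Assumption 1, consider any of the following cases:*

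*(a) the error $\widetilde\Lambda-\Lambda$, with any criterion;*

*(b) the error $\widetilde\Sigma-\Sigma$, with the criterion $\mathrm R_2$;*

*(c) the error $\widetilde\Sigma-\Sigma$, with any criterion, when the $\lambda_i$ are distinct.*

*Among the subsequential limit laws of $\sqrt n$ times the error, the criterion is smallest exactly when*

$$m/\sqrt n\to\infty\quad\text{and}\quad m/n\to0.\tag{5}$$

*Suppose also that $l=1$ or $\mathrm E\|x\|^6<\infty$. Then (5) is necessary and sufficient for optimality in each case. It also makes $\widetilde\Sigma$ rate-optimal whatever the criterion and the multiplicities.*

ADZ's argument optimizes the limit law in case (a), and then passes to $\widetilde\Sigma$ on the ground that $\widehat P$ does not involve $m$. Cases (b) and (c) give conditions under which that passage preserves the best constant.

For the average, let $D^\circ:=\frac n{n-1}\widehat\Sigma-\Sigma$, which has mean zero and does not involve $m$.

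**Proposition 4** *Under Assumption 1, the following hold.*

*(a) For every group $I$,*

$$\sum_{i\in I}(\overline\lambda_i-\lambda_i)=\operatorname{tr}(\Pi_ID^\circ)+\rho_I,$$

*where $\operatorname{var}(\rho_I)=o(1/n)$ and $\sum_I\mathrm E|\rho_I|$ has exact order $1/m+1/h$. The remainder therefore has its smallest order, $1/n$, if and only if $m/n$ stays away from $0$ and $1$.*

*(b) Taking $m/n\to\gamma\in(0,1)$ is rate-optimal for $\overline\Sigma$ under every criterion.*

*(c) If the $\lambda_i$ are distinct, this choice is optimal for $\overline\Sigma$ under every criterion. More precisely, $m$ is then optimal if and only if $\min(m,h)/\sqrt n\to\infty$.*

Part (a) is a two-sided form of ADZ's argument: the leading term is free of $m$, so the next term decides the choice. Four moments suffice throughout Proposition 4.

Finally, let $k$ grow. Define $\omega:=\mathrm E\min_G\|\widehat PG\widehat P'-\Sigma\|^2$, with $G$ diagonal. This is the risk of the oracle estimator of Ledoit and Péché (2011), which no choice of $m$ can beat.

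**Proposition 5** *Let $k=o(\sqrt n)$, and let the law of $x$ vary with $n$, with $\Sigma$ not scalar. Suppose that, uniformly in $n$:*

- *$\mathrm E|u'y|^6$ is bounded over unit vectors $u$;*
- *$g$ is bounded away from zero;*
- *$\mathrm E[(p_i'y)^2(p_j'y)^2]$ is bounded away from zero over pairs with $\lambda_i\ne\lambda_j$.*

*Then, for large $n$ and with constants free of $k,m,n$,*

$$\mathrm E\|B\|^2\le C\frac{k^3}{m^2},\qquad c\frac kn\le\omega\le\mathrm R_2(\overline\Sigma)\le\mathrm R_2(\widetilde\Sigma)\le\omega+Ck\Big(\frac1h+\frac{k^2}{m^2}\Big).\tag{6}$$

*Hence, for $l=2$ and both estimators, each of the following choices is rate-optimal:*

1. *$m/(k\sqrt n)\to\infty$ with $m/n\to0$;*
2. *$m/n\to\gamma\in(0,1)$.*

The first choice quantifies ADZ's advice to make $m$ as large as $m/n\to0$ allows. It is available exactly when $k=o(\sqrt n)$. Our hypotheses here are stronger than the ones ADZ state, and we claim only the rate. With uniformly bounded fourth moments in place of sixth, (3) still gives their order $k/m$ on average, as $k^{-1}\sum_i\mathrm E|b_i|\le Ck/m$.

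## 3 Counterexamples

The following examples all satisfy Assumption 1. They explain the qualifications in Propositions 3 and 4, and play no part in proving them.

### 3.1 Four moments do not control the mean squared error

Let $x$ be bivariate Student t with five degrees of freedom and $\Sigma=\operatorname{diag}(2,1)$. The choice $m=\lfloor n^{3/5}\rfloor$ satisfies (5), yet $n\mathrm R_2(\widetilde\Sigma)\to\infty$. By Proposition 2, $m=\lfloor n/2\rfloor$ keeps this quantity bounded.

### 3.2 With ties, proportional splits can miss the best constant

Let $x$ be normal with $\Sigma=\operatorname{diag}(2,1,1)$. For every $\gamma\in(0,1)$, taking $m/n\to\gamma$ gives a strictly larger asymptotic $\mathrm R_2(\overline\Sigma)$ than taking $m=\lfloor n^{3/4}\rfloor$.

### 3.3 With ties, the single-split rule depends on the criterion

There is a law with all moments finite and eigenvalues $2,1,1$ for which (5) is not optimal for $\widetilde\Sigma$ under $\mathrm R_{2,\mathrm S}$. Taking $m/n\to\gamma$ with a small $\gamma>0$ does strictly better.

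## 4 Conclusion

Both of ADZ's rules rest on one fact: the variance along an estimated eigenvector misses its eigenvalue by the square of a sampling error. Proposition 1 gives this for all multiplicities and all sample sizes.

Two questions about constants are not settled here. One is the best constant for $\widetilde\Sigma$ and $\overline\Sigma$ under the $l=1$ criteria when eigenvalues are tied. The other is the best constant when $k$ grows.

## Appendix: Proofs

Besides textbook limit theorems, we use two published inequalities.

- If symmetric matrices $A,A^*$ have ordered eigenvalues $\mu_i,\mu_i^*$, then $\sum_i|\mu_i-\mu_i^*|^p\le\operatorname{tr}((A-A^*)^p)$ for $p=2$ (Hoffman and Wielandt, 1953) and $p=4$ (Mirsky, 1960). The case $p=4$ is used only in Proposition 5.
- A U-statistic of order $m$ in $n$ i.i.d. observations has variance at most $m/n$ times that of its kernel (Hoeffding, 1948).

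The error of a sample variance based on $j$ observations is $D_{(j)}=j^{-1}\sum_s(y_sy_s'-\Sigma)-\bar y\bar y'$. Hence $\mathrm ED_{(j)}=-\Sigma/j$. For unit vectors $u,v$, we also have $\mathrm E(u'D_{(j)}v)^2\le8j^{-1}\sup_{\|w\|=1}\mathrm E(w'y)^4$.

Under Assumption 1, $\sqrt jD_{(j)}\Rightarrow Z$, a centred normal symmetric matrix with a density. The second moments converge too, so $j\|D_{(j)}\|^2$ is uniformly integrable. Pooling the two subsamples gives

$$D=(m/n)D_1+(h/n)D_2+O_{L^2}(1/n).\tag{7}$$

We also use the following convex case of the inequality of Anderson (1955). Suppose that $\mathrm Ef(X)<\infty$ and that, given $V$, the matrix $X$ is centred normal or a mixture of centred normals. Then

$$\mathrm Ef(X+V)\ge\mathrm Ef(X),\quad\text{with equality only if }V=0\text{ almost surely}.\tag{8}$$

Indeed, by symmetry the left side equals $\frac12\mathrm E[f(X+V)+f(X-V)]$. The bracket is at least $2f(X)$ by convexity. If $V\neq0$, it is strictly larger for $X$ near zero, which has positive conditional probability.

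**Proof of Proposition 1.** By the Hoffman–Wielandt inequality, $\|U\Lambda U'-A\|\le\|A-\Sigma\|$. Hence $r\le2\|A-\Sigma\|$.

Put $w_{ij}:=(p_j'u_i)^2$ and $t_i:=\|\Sigma u_i-\lambda_iu_i\|$. Then

$$b_i=\sum_jw_{ij}(\lambda_j-\lambda_i),\qquad t_i^2=\sum_jw_{ij}(\lambda_j-\lambda_i)^2,\qquad r^2=\sum_it_i^2.$$

Each difference $\lambda_j-\lambda_i$ is zero or has modulus at least $g$, and $\sum_jw_{ij}=1$. Therefore

$$|b_i|\le\min(t_i,\,t_i^2/g),\tag{9}$$

which gives both bounds on $B$. Expanding the square gives $r^2=2\operatorname{tr}\Lambda^2-2\operatorname{tr}(\Lambda U'\Sigma U)=-2\operatorname{tr}(\Lambda B)$.

The square of the first norm in (4) is $2\sum_{i\in I,\,j\notin I}w_{ij}\le2r^2/g^2$. For the second bound, $A$ commutes with $UGU'$, so we may replace $\Sigma$ by $\Sigma-UGU'$ in $A\Sigma-\Sigma A$. □

**Proof of Proposition 2.** We have $\|N\|\le\|D_2\|$ and $\|B\|\le4\|D_1\|^2/g$, which give the first two upper bounds. Thus $m\|B\|^2\to0$ in probability. It is dominated by the uniformly integrable $4m\|D_1\|^2$, so its mean tends to zero. The upper bound on $\mathrm R(\widetilde\Sigma)$ follows from (2), (3) and

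$$\big|\,\|\widetilde\Sigma-\Sigma\|-\|\widetilde\Lambda-\Lambda\|\,\big|\le\|\widehat P\Lambda\widehat P'-\Sigma\|\le2\|D\|.\tag{10}$$

All splits give estimators with the same law, so $\mathrm R(\overline\Sigma)\le\mathrm R(\widetilde\Sigma)$ by convexity.

For the lower bounds, (4) gives

$$\sqrt m\,r\ \ge\ \frac{\sqrt m\,\|D_1\Sigma-\Sigma D_1\|}{2\|\widehat\Sigma_1\|_{\rm op}}\ \Rightarrow\ \frac{\|Z\Sigma-\Sigma Z\|}{2\lambda_1}.\tag{11}$$

The limit is almost surely positive, because $\Sigma$ is not scalar and $Z$ has a density. Fatou's lemma gives $\mathrm Er^2\ge c/m$, and $\|B\|\ge r^2/(2\|\Lambda\|)$ by (3). The same argument with $A=\widehat\Sigma$ and $G=\overline\Lambda$ gives $\mathrm R(\overline\Sigma)\ge cn^{-l/2}$. □

**Proof of Proposition 3.** *The limit laws.* Let $Q(Z)$ be the orthogonal matrix whose columns in group $I$ are the ordered eigenvectors of $\Pi_IZ\Pi_I$ on the range of $\Pi_I$. Since $Z$ has a density, they are almost surely unique up to sign. Signs play no role below.

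For such a $Z$, if $t\downarrow0$ and $Z_t\to Z$, the eigenvectors $u_i$ of $\Sigma+tZ_t$ tend to the columns of $Q(Z)$, as in Anderson (1963). Indeed, by (3)–(4), any limit point of $u_i$ with $i\in I$ lies in the range of $\Pi_I$. If $\mu_i$ is the corresponding eigenvalue, then $\Pi_IZ_tu_i=t^{-1}(\mu_i-\lambda_i)\Pi_Iu_i$. Passing to the limit identifies the limit points and their order. The extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) therefore applies to $U$ and $\widehat P$.

The sequence $mB$ is tight. So every subsequence has a further one along which

$$m/n\to\gamma\in[0,1],\qquad\sqrt n/m\to\delta\in[0,\infty],\qquad(\sqrt mD_1,\,mB,\,\sqrt hD_2)\Rightarrow(Z_1,B_\infty,Z_2).$$

Here $Z_2$ is independent of $(Z_1,B_\infty)$, and $B_\infty\ne0$ almost surely by (3) and (11). Jointly with these limits,

$$\sqrt hN\Rightarrow N_\infty:=\operatorname{dg}(Q(Z_1)'Z_2Q(Z_1)).$$

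The law of $N_\infty$ does not depend on $(\gamma,\delta)$. Given $(Z_1,B_\infty)$, its diagonal is centred normal with nonsingular variance.

Any limit law of $(N+B)/(h^{-1/2}+m^{-1})$ is that of a convex combination of $N_\infty$ and $B_\infty$, so it has no mass at zero. If $\gamma=1$ or $\delta=\infty$, it follows from this and (10) that $\sqrt n$ times either error diverges in probability.

Otherwise, put $a:=(1-\gamma)^{-1/2}$. By (7), $\sqrt nD\Rightarrow Z:=\sqrt\gamma Z_1+\sqrt{1-\gamma}Z_2$. We also have the identities

$$\widetilde\Sigma-\Sigma=D+\widehat P(\widetilde\Lambda-\widehat\Lambda)\widehat P',\qquad\widehat\Lambda-\Lambda=\operatorname{dg}(\widehat P'D\widehat P)+B_n,\tag{12}$$

in which $B_n=O_p(1/n)$. With $Q:=Q(Z)$, we obtain

$$\sqrt n(\widetilde\Lambda-\Lambda)\Rightarrow L:=aN_\infty+\delta B_\infty,\qquad\sqrt n(\widetilde\Sigma-\Sigma)\Rightarrow W:=Z+Q\{L-\operatorname{dg}(Q'ZQ)\}Q'.\tag{13}$$

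*The minimum.* Condition (5) says that $\gamma=\delta=0$.

(a) By (8), $\mathrm Ef(L)\ge a^l\,\mathrm Ef(N_\infty)\ge\mathrm Ef(N_\infty)$, with equality throughout if and only if $\gamma=\delta=0$.

(b) The diagonal of $Q'WQ$ is $L$, and its off-diagonal part is that of $Q'ZQ$. The law of the latter does not depend on $(\gamma,\delta)$, so (a) applies.

(c) Now $Q=P$, so $W=Z+PVP'$ with $V:=\operatorname{dg}(P'(aZ_2-Z)P)+\delta B_\infty$. We claim that $V$ is independent of $Z$. If $\delta=0$, this holds because $aZ_2-Z$ and $Z$ are jointly normal and uncorrelated, as in Hausman (1978). If $\delta>0$, then $\gamma=0$, so $Z=Z_2$ and $V=\delta B_\infty$. Since $V$ vanishes only for $\gamma=\delta=0$, (8) gives the result.

*Exact risks.* By Fatou's lemma, $\liminf n^{l/2}\mathrm R$ along our subsequence is at least the criterion of the limit law. It is infinite in the divergent cases.

Under (5), both errors have norm at most $2\|D\|+\|D_2\|+\|B\|$. The variables $n\|D\|^2$ and $n\|D_2\|^2$ are uniformly integrable. Also $n^{l/2}\mathrm E\|B\|^l\to0$: for $l=1$ this follows from Proposition 2, and for $l=2$ from the first bound in (6), which is proved independently below. Hence $n^{l/2}\mathrm R$ converges to the criterion of the limit law. In cases (a)–(c) this is the positive minimum just found. In every case it is finite, so Proposition 2 gives rate-optimality. □

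**Proof of Proposition 4.** (a) We have $\widehat\Sigma_2=h^{-2}\sum(x_s-x_t)(x_s-x_t)'$, summed over unordered pairs in the second subsample. Its average over all splits is therefore $(1-1/h)(\Sigma+D^\circ)$. Put $\widehat\Pi_I:=\sum_{i\in I}u_iu_i'$. Summing (2) over $I$ and averaging over splits gives

$$\rho_I=\operatorname{ave}\operatorname{tr}\{(\widehat\Pi_I-\Pi_I)D_2\}+\operatorname{ave}\sum_{i\in I}b_i-h^{-1}\operatorname{tr}\{\Pi_I(\Sigma+D^\circ)\}.$$

We bound the three terms in turn.

- By (3), (4) and the independence of the subsamples, the first has mean square at most $C/(mh)=C(1/m+1/h)/n$.
- The second has mean absolute value $O(1/m)$. It is a U-statistic of order $m$, so its variance is at most $(m/n)\,o(1/m)$.
- The third has mean absolute value $O(1/h)$ and variance $O(h^{-2}n^{-1})$.

Since $(mh)^{-1/2}\le1/m+1/h$, both upper bounds follow.

For the lower bound, conditioning on the first subsample gives

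$$\beta:=\mathrm E\overline\Lambda-\Lambda=(1-1/h)\,\mathrm EB-\Lambda/h,\qquad\mathrm E\rho_I=\sum_{i\in I}\beta_{ii}.$$

By (3) and (11),

$$\lambda_1\sum_I|\mathrm E\rho_I|\ \ge\ -\operatorname{tr}(\Lambda\beta)=(1-1/h)\,\mathrm Er^2/2+\|\Lambda\|^2/h\ \ge\ c\,(1/m+1/h).$$

(b) This is immediate from Proposition 2.

(c) With distinct eigenvalues, part (a) reads

$$\overline\Lambda-\Lambda=\operatorname{dg}(P'DP)+\beta+o_{L^2}(n^{-1/2}),$$

where $\|\beta\|$ has exact order $1/m+1/h$. Now $\widehat P\to P$ up to signs, and (10) and (12) hold for the average too. Hence $\overline\Sigma-\Sigma=D+\widehat P\beta\widehat P'+o_p(n^{-1/2})$.

Along subsequences, either $\sqrt n\|\beta\|\to\infty$ and the normalized error diverges, or $\sqrt n\beta\to V$ and it converges in law to $Z+PVP'$. By Fatou's lemma and (8), $\liminf n^{l/2}\mathrm R\ge\mathrm Ef(Z)$, strictly so along a subsequence unless $\sqrt n\beta\to0$. If $\sqrt n\beta\to0$, then (10) bounds the norm of the error by $3\|D\|+o_{L^2}(n^{-1/2})$. Uniform integrability then gives $n^{l/2}\mathrm R\to\mathrm Ef(Z)$. □

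**Proof of Proposition 5.** Let $Y_s$ be $y_sy_s'\,1\{\|y_s\|^2\le m\}$ minus its mean. Put $F:=m^{-1}\sum_{s\le m}Y_s$ and $H:=D_1-F$. Since $\mathrm E\|y\|^6\le Ck^3$,

$$\mathrm E\|H\|^2\le2m^{-1}\mathrm E[\|y\|^41\{\|y\|^2>m\}]+2\mathrm E\|\bar y\|^4\le Ck^3/m^2.$$

Expanding the fourth power and using $\operatorname{tr}(Y_1Y_2Y_1Y_2)\le\operatorname{tr}(Y_1^2Y_2^2)$ gives

$$\mathrm E\operatorname{tr}F^4\le m^{-3}\,\mathrm E\operatorname{tr}Y_1^4+3m^{-2}\operatorname{tr}\{(\mathrm EY_1^2)^2\}\le Ck^3/m^2.$$

The last step uses $\mathrm E\operatorname{tr}Y_1^4\le16m\,\mathrm E\|y\|^6$ and $\|\mathrm EY_1^2\|_{\rm op}\le\|\mathrm E[\|y\|^2yy']\|_{\rm op}\le Ck$.

Let $\mu_i$ and $\mu_i^*$ be the eigenvalues of $\widehat\Sigma_1$ and $\Sigma+F$. Since $\Sigma u_i=\mu_iu_i-D_1u_i$, we have $t_i\le\alpha_i+\eta_i$, where

$$\alpha_i:=\|Fu_i\|+|\mu_i^*-\lambda_i|,\qquad\eta_i:=\|Hu_i\|+|\mu_i-\mu_i^*|.$$

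The two eigenvalue inequalities, together with $\|Fu_i\|^4\le u_i'F^4u_i$, give $\sum\alpha_i^4\le16\operatorname{tr}F^4$ and $\sum\eta_i^2\le4\|H\|^2$. By (9), $b_i^2\le16\alpha_i^4/g^2+4\eta_i^2$. This proves the first bound in (6), and likewise $\mathrm E\|B_n\|^2\le Ck^3/n^2$.

Conditioning on $U$ gives $\mathrm E\|N\|^2\le Ck/h$. Separating the diagonal from the off-diagonal entries in the basis $\widehat P$ yields

$$\mathrm R_2(\widetilde\Sigma)=\omega+\mathrm E\|\widetilde\Lambda-\Lambda-B_n\|^2,\tag{14}$$

and the same holds for the average. Together with convexity, this proves (6) apart from the lower bound on $\omega$.

At least $k-1$ pairs have $|\lambda_i-\lambda_j|\ge g$. For each of them, the Berry–Esseen theorem gives $\mathrm E|p_i'Dp_j|\ge c/\sqrt n$ uniformly, the centring term being $O_{L^1}(1/n)$. Jensen's inequality then gives $\mathrm E\|D\Sigma-\Sigma D\|\ge c\sqrt{k/n}$. By (4) and the Cauchy–Schwarz inequality, the square of this expectation is at most

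$$4\omega\,\mathrm E\|\widehat\Sigma\|_{\rm op}^2\le C\omega(1+k^2/n).$$

Hence $\omega\ge ck/n$. Under either choice of $m$, (6) now gives $\mathrm R_2\le C\omega$. Finally, $\mathrm R_2/2\le\mathrm R_{2,\mathrm S}\le\mathrm R_2$. □

**Proof of the claim in Subsection 3.1.** Fix a large $M$. For $s\le m$, consider the event that:

- $\|y_s\|^2>Mm$, with $y_s$ within a small fixed angle of the second axis; and
- the other $m-1$ squared norms sum to at most $6m$.

These $m$ events are disjoint. Each has probability at least $cm^{-5/2}$, by the tail of the t law and Markov's inequality.

On such an event, $m\widehat\Sigma_1/\|y_s\|^2$ is within $18/M+2/m$ of the projector on $y_s$. Hence $u_1$ is close to the second axis and $b_1\le-1/2$. Thus $\mathrm E\|B\|^2\ge cm^{-3/2}\ge cn^{-9/10}$, and the claim follows from (2) and (10). □

**Proof of the claim in Subsection 3.2.** For a symmetric matrix $A$, put $z(A):=((A_{22}-A_{33})/2,\,A_{23})'$. Then $z_1:=z(Z_1)$ and $z_2:=z(Z_2)$ are independent standard normal vectors. Write $z:=\sqrt\gamma z_1+\sqrt{1-\gamma}z_2$ and $\xi:=z_1'z_2/\|z_1\|$.

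Let $\Delta:=\overline\lambda_2-\overline\lambda_3$. By (14) and Proposition 4(a), for both choices of $m$, the risk $\mathrm R_2(\overline\Sigma)$ equals a common term of order $1/n$, plus $\frac12\mathrm E\Delta^2+o(1/n)$.

Take first $m=\lfloor n^{3/4}\rfloor$. By (6) and (7), $\Delta=\operatorname{tr}(JD)+o_{L^2}(n^{-1/2})$, where $J:=\operatorname{ave}(u_2u_2'-u_3u_3')$. This is a bounded U-statistic with variance $O(m/n)$. Its mean tends to zero, because the law of $Z_1$ is invariant under rotations of the last two coordinates. Hence $n\mathrm E\Delta^2\to0$.

Now let $m/n\to\gamma$. The statistic $T:=n\|z(D)\|^2$ is symmetric in the observations, so $\mathrm E[\Delta T]=\mathrm E[(\widetilde\lambda_2-\widetilde\lambda_3)T]$. All moments of the normalized errors are bounded under normality. By (13),

$$\sqrt n\,\mathrm E[\Delta T]\to2a\,\mathrm E[\xi\|z\|^2]=4\sqrt\gamma\,\mathrm E\|z_1\|>0.$$

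Since $\mathrm ET^2$ is bounded, the Cauchy–Schwarz inequality gives $\liminf n\mathrm E\Delta^2>0$. □

**Proof of the claim in Subsection 3.3.** Let $v$ have the moments of $\mathrm N(0,\operatorname{diag}(2,1,1))$ up to order four, except that $\mathrm Ev_1v_2^3=-\varepsilon$ for a small $\varepsilon>0$. To construct it, multiply the normal density by $1-\varepsilon\psi$, where $\psi$ is a quartic polynomial restricted to the unit ball. A suitable $\psi$ exists because the Gram matrix of the monomials on that ball is nonsingular. Put $x=Pv$, where $P$ rotates the first two coordinates by $\pi/8$.

Express $Z,Z_1,Z_2$ in the basis $P$ and keep the notation of the preceding proof. The only covariance that differs from the normal case is $\operatorname{cov}(Z_{12},Z_{22})=-\varepsilon$.

For $\delta=0$, (13) shows that $A:=P'WP$ has first row $(aZ_{2,11},Z_{12},Z_{13})$ and lower block

$$a\begin{pmatrix}\tau+\xi w_1&\xi w_2\\ \xi w_2&\tau-\xi w_1\end{pmatrix},\qquad\tau:=\frac{Z_{2,22}+Z_{2,33}}2,\qquad w:=\frac z{\|z\|}.$$

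In $\|\operatorname{vech}W\|^2=\frac12\|A\|^2+\frac12\sum_iW_{ii}^2$, the entry $A_{12}$ meets the lower block only through the term $\frac12A_{12}A_{22}$. Every other term has the same mean as under normality. By rotation invariance, that mean is a constant or a constant times $a^2$.

Regressing $Z_{12}$ on $(z_1,z_2)$ and using rotation invariance again gives

$$\mathrm E[A_{12}A_{22}]=-\frac\varepsilon2-\frac{\varepsilon a}4\,\mathrm E[\xi\|z\|].$$

The last expectation vanishes at $\gamma=0$. Its derivative there with respect to $\sqrt\gamma$ is $\mathrm E[(z_1'z_2)^2/(\|z_1\|\|z_2\|)]=\pi/4$. The risks converge by uniform integrability, so

$$\lim n\mathrm R_{2,\mathrm S}(\widetilde\Sigma)=\text{constant}-\frac{\varepsilon\pi}{32}\sqrt\gamma+o(\sqrt\gamma)\qquad(\gamma\downarrow0).$$

This is not minimized at $\gamma=0$. □

## References

Abadir, K.M., Distaso, W. and Žikeš, F. (2014). Design-free estimation of variance matrices. *Journal of Econometrics*, 181, 165–180.

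Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6, 170–176.

Anderson, T.W. (1963). Asymptotic theory for principal component analysis. *Annals of Mathematical Statistics*, 34, 122–148.

Davis, A.W. (1977). Asymptotic theory for principal component analysis: non-normal case. *Australian Journal of Statistics*, 19, 206–212.

Eaton, M.L. and Tyler, D.E. (1991). On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix. *Annals of Statistics*, 19, 260–271.

Hausman, J.A. (1978). Specification tests in econometrics. *Econometrica*, 46, 1251–1271.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 293–325.

Hoffman, A.J. and Wielandt, H.W. (1953). The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20, 37–39.

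Kato, T. (1949). On the upper and lower bounds of eigenvalues. *Journal of the Physical Society of Japan*, 4, 334–339.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Annals of Statistics*, 44, 928–953.

Lamrani, L., Bongiorno, C. and Potters, M. (2025). Optimal data splitting for holdout cross-validation in large covariance matrix estimation. arXiv:2503.15186.

Lamrani, L., Collins, B. and Bouchaud, J.-P. (2025). Holdout cross-validation for large non-Gaussian covariance matrix estimation using Weingarten calculus. arXiv:2509.13923.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151, 233–264.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11, 50–59.

Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48, 1098–1123.

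van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Yu, Y., Wang, T. and Samworth, R.J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102, 315–323.
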